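# Partition Diversity of Binary Gradient Codes: Exact Maximum and a Staircase Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the workers of a binary gradient code compress their messages, the decoded gradient depends on the data partition used by the master, and a master with several partitions can choose among them. With $n=\ell(s+1)$ workers and $s$ stragglers, fractional repetition offers one partition. Binary cyclic gradient coding offers $s+1$, of which only one is certain to survive. We ask how many a code with the same loads can offer. When $(s+1)^2\mid n$, the maximum is exactly $((s+1)!)^{\ell/(s+1)}$, and the largest number that can be guaranteed after any $s$ stragglers is exactly this value divided by $s+1$. For larger $s$ the answer is a staircase. If $j$ is fixed and $n^{1-1/j}\ll s+1\le n^{1-1/(j+1)}$, both maxima equal $((e^{-j}+o(1))(s+1))^{\ell}$, so the constant drops by a factor $e$ at $s=n^{1/2},n^{2/3},n^{3/4},\ldots$. The codes are explicit. The converse follows from a new inequality for independent random sets, which improves the Kane–Tao–Ivanisvili bound on set partitions by an exponential factor between the steps.

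**Index Terms.** Gradient coding, straggler mitigation, gradient compression, partition diversity, perfect matchings, Bregman's theorem.

## I. Introduction

Gradient coding [1] replicates training data over $n$ workers so that a master can compute the full gradient while any $s$ of them straggle. In a binary code, each worker returns the sum of its partial gradients, and the master adds the messages of workers whose data form a partition of the training set. Fractional repetition coding (FRC) [1] and its generalization GFRC [2] are of this type.

Ou-azzou, Kissami and Bergou [3] observed that the choice of partition matters once the messages are compressed. Their binary cyclic gradient coding (BCGC) scheme has $s+1$ distinct partitions, and in their experiments selecting the one with the least compression error improves accuracy on heterogeneous data. This comes at a cost. With $w=s+1$ and $\ell=n/w$, FRC has $w^\ell$ recovering sets, all giving the same partition, while BCGC has only $w$ recovering sets [3, Remark III.9]. Moreover, $s$ stragglers can leave BCGC with a single partition.

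In this paper we ask how many distinct partitions a binary code with these loads can have, and how many of them can survive the worst $s$ stragglers. We call the two maxima $P(n,s)$ and $Q(n,s)$. We determine them exactly when $w^2\mid n$, and asymptotically in the following ranges.

| Range of $w=s+1$ | Limit of $P^{1/\ell}/w$ and of $Q^{1/\ell}/w$ |
|---|---|
| $1\ll w\le n^{1/2}$ | $e^{-1}$ |
| $n^{1/2}\ll w\le n^{2/3}$ | $e^{-2}$ |
| $n^{2/3}\ll w\le n^{3/4}$ | $e^{-3}$ |
| $n^{1-1/j}\ll w\le n^{1-1/(j+1)}$ | $e^{-j}$ |

A partition is a perfect matching in the hypergraph of supports, so two lines of earlier work are relevant. The first bounds the number of perfect matchings in hypergraphs of fixed rank. It includes Bregman's theorem [4], its extension to all graphs by Kahn and Lovász (see [5]), and the bound of Dow and Gibson [6] for tripartite 3-uniform hypergraphs. The entropy bounds of [7], [8] assume small codegrees. Closest to our result, Taranenko [9] proved the upper bound $((e^{-j}+o(1))w)^\ell$ for $(j+1)$-partite $(j+1)$-uniform hypergraphs with parts of size $\ell$ and degrees $w\gg\ell^{j-1}$. This leaves open whether supports of another shape can do better. In a gradient code, the supports have unbounded size and may overlap arbitrarily.

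The second line allows arbitrary sets. A convolution inequality of Kane and Tao [10] for $\ell=3$, and of Ivanisvili [11] for all $\ell$, shows that a family of $n$ sets contains at most $n^{\ell/p_\ell}$ ordered partitions into $\ell$ members, where
$$p_\ell=\frac{\ln\big(\ell^\ell/(\ell-1)^{\ell-1}\big)}{\ln\ell}.$$
The exponent is optimal for fixed $\ell$. For $w=\ell^\gamma$ and $\ell\to\infty$, the inequality gives $P^{1/\ell}\le(e^{-\gamma}+o(1))w$. We show that the correct constant is $e^{-\lceil\gamma\rceil}$, for arbitrary families of sets as well as for gradient codes.

Our contributions are the following.

- **Construction.** We give explicit layered codes with the loads and straggler tolerance of BCGC. They keep $((e^{-j}-o(1))w)^\ell$ partitions after any $s$ stragglers (Theorem III.5).
- **Exact maximum.** When $w^2\mid n$, we prove that $P=(w!)^{\ell/w}$ and $Q=P/w$ (Theorem IV.2). The optimal code has an efficient minimum error decoder, and under random stragglers it is nearly as reliable as FRC (Proposition III.4).
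- **An inequality for random sets.** If $\ell$ independent random sets take each value with probability $o(\ell^{-j})$, then they form a partition with probability at most $e^{-(j+1-o(1))\ell}$ (Theorem IV.4).
- **Staircase law.** The construction and the inequality match, which gives the table above (Theorem IV.6).

Section II fixes the notation. Section III presents the codes, Section IV proves that they are optimal, and Section V concludes.

## II. Preliminaries

We write $[m]=\{0,\ldots,m-1\}$, and $x\ll y$ for $x/y\to0$. Except in Corollary IV.5 and Remark IV.7,
$$w=s+1\ge2,\qquad n=\ell w,\qquad \ell\ge2$$
with $\ell$ an integer.

### A. Binary gradient coding

The data are split into $n$ chunks, with partial gradients $\mathbf g_0,\ldots,\mathbf g_{n-1}\in\mathbb R^d$. Worker $i$ holds the chunks in the support $S_i\subseteq[n]$ of row $i$ of a matrix $\mathbf B\in\{0,1\}^{n\times n}$, and computes $\widehat{\mathbf g}_i=\sum_{x\in S_i}\mathbf g_x$. A set $R$ of workers is a *recovering set* if the supports $S_i$, $i\in R$, partition $[n]$. Its messages then add up to the full gradient.

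We call $\mathbf B$ a *balanced binary code* if every row and every column has weight $w$, and every set of $n-s$ workers contains a recovering set. Each recovering set then has $\ell$ workers. The last condition holds whenever the workers split into $w$ recovering sets, called *classes*, since $s$ stragglers leave one class complete [2]. Both FRC and BCGC are balanced binary codes.

### B. Partition diversity

Different recovering sets may give the same partition, so we count the partitions themselves.

**Definition II.1 (Diversity).** For a set $I$ of workers, let $\Pi(\mathbf B,I)$ be the set of partitions $\{S_i\mid i\in R\}$ given by recovering sets $R\subseteq I$. The *diversity* and the *guaranteed diversity* of $\mathbf B$ are
$$N(\mathbf B)=|\Pi(\mathbf B,[n])|,\qquad N_s(\mathbf B)=\min_{|I|=n-s}|\Pi(\mathbf B,I)|.$$
Their maxima over all balanced binary codes are $P(n,s)$ and $Q(n,s)$.

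FRC has $N=N_s=1$. BCGC has $N=w$ and $N_s=1$, because its recovering sets are exactly its classes [3, Theorem III.6 and Proposition IV.10].

With a deterministic compressor $\mathcal C$, the master forms the reconstruction $\sum_{i\in R}\mathcal C(\widehat{\mathbf g}_i)$. The next observation shows that diversity measures the choice available to it.

**Proposition II.2.** *The recovering sets in $I$ give at most $|\Pi(\mathbf B,I)|$ reconstructions. If $d\ge n$ and $\mathcal C$ is Top-1 sparsification, there are partial gradients for which equality holds for every $I$.*

*Proof.* Workers with the same support send the same message, which gives the bound. For equality, use one coordinate for each distinct support $A$, and let $\mathbf g_x(A)$ be $1$ if $x\in A$ and $0$ otherwise. Set any other coordinates to zero. Then $\widehat{\mathbf g}_i(A)=|S_i\cap A|$, which is largest only at $A=S_i$. Each reconstruction is therefore $w$ times the indicator vector of its partition. ∎

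## III. Layered Binary Gradient Coding

### A. The encoding scheme

We divide the chunks into $j+1$ layers of cells and give each worker one cell from every layer. The classes are obtained by shifting the layers independently.

**Definition III.1 (Layered code).** Let $j,a,z,u$ be positive integers with
$$j\le s,\qquad az\le\ell,\qquad u\le a,\qquad (uz)^j\le w.$$
Put $\Gamma=\mathbb Z_a\times\mathbb Z_z$ and $E=[u]\times\mathbb Z_z\subseteq\Gamma$. Write $w=w_0+\cdots+w_j$ with positive integers $w_t$. Split $[n]$ into *cells* $X_{t,v}$ of $w_t$ chunks, for $0\le t\le j$ and $v\in\Gamma$, and $\ell-az$ *spare blocks* of $w$ chunks.

Choose $w$ shift vectors $\boldsymbol\sigma=(\sigma_0,\ldots,\sigma_j)$ with $\sigma_0=0$: one for each $(\sigma_1,\ldots,\sigma_j)\in E^j$, and the remaining ones zero. The class with shift $\boldsymbol\sigma$ has one worker for each spare block and, for each *base* $v\in\Gamma$, one worker with support
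$$X_{0,v+\sigma_0}\cup\cdots\cup X_{j,v+\sigma_j}.$$

**Proposition III.2.** *The layered code is a balanced binary code. Every set $X_{0,v_0}\cup\cdots\cup X_{j,v_j}$ with $v_t-v_0\in E$ for all $t\ge1$ is the support of a worker.*

*Proof.* Each class has $\ell$ workers of load $w$. Its supports partition $[n]$, because translations permute $\Gamma$. There are $w$ classes, so every column has weight $w$ and $s$ stragglers leave a complete class. For the second claim, take the base $v_0$ and the shifts $\sigma_t=v_t-v_0$. ∎

Since the code is binary, the convergence guarantee of [3, Proposition IV.7] applies to it, whichever recovering sets the master selects.

When $w\mid\ell$, we call the layered code with $j=u=1$, $z=w$ and $a=\ell/w$ the *matching code*. Its cells are the vertices of $\ell/w$ disjoint copies of $K_{w,w}$, its workers are the edges, and its partitions are the perfect matchings. The view of workers as edges of a graph was used for approximate gradient coding by Glasgow and Wootters [12].

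**Example III.3.** For $n=9$ and $s=2$, take the cells $\{0\},\{1\},\{2\}$ and $\{3,4\},\{5,6\},\{7,8\}$. The nine supports are the unions of one cell from each list, and they give six partitions. If the workers holding $\{0,3,4\}$ and $\{0,5,6\}$ straggle, two partitions remain:
$$\{\{0,7,8\},\{1,3,4\},\{2,5,6\}\},\qquad \{\{0,7,8\},\{1,5,6\},\{2,3,4\}\}.$$
For $n=100$ and $s=9$, the matching code has $10!=3{,}628{,}800$ partitions and keeps at least $9!=362{,}880$ after any nine stragglers. The corresponding numbers for BCGC are $10$ and $1$.

### B. Decoding and comparison with FRC and BCGC

The minimum error decoder of [3] selects an available recovering set $R$ that minimizes $\sum_{i\in R}\|\mathcal C(\widehat{\mathbf g}_i)-\widehat{\mathbf g}_i\|$, using error norms reported by the workers. For the matching code this requires no enumeration of the partitions.

**Proposition III.4.** *Let $w\mid\ell$, and let $\mathbf B$ be the matching code.*

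1. *$N(\mathbf B)=(w!)^{\ell/w}$ and $N_s(\mathbf B)\ge N(\mathbf B)/w$.*
2. *A minimum error recovering set can be found with $O(nw)$ arithmetic operations.*
3. *Suppose that workers straggle independently with probability $\rho$, where $w^2\rho^{s/2}<1$. The probability that no recovering set remains is at most $2\ell\rho^w/(1-w^2\rho^{s/2})$.*

*Proof.*

1) *Counting.* Each copy of $K_{w,w}$ has $w!$ perfect matchings. Each worker belongs to a fraction $1/w$ of all partitions, so $s$ stragglers remove at most a fraction $s/w$.

2) *Selection.* We solve one assignment problem in each copy, at cost $O(w^3)$ by the Hungarian method [13].

3) *Random stragglers.* We use the union bound of Erdős and Rényi [14]. By Hall's theorem, a copy has no perfect matching only if, for some $1\le i\le w$, all edges between some $i$ vertices on one side and some $w+1-i$ on the other are missing. By symmetry it suffices to sum over $i\le(w+1)/2$ and double the result. For these $i$,
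$$i(w+1-i)=w+(i-1)(w-i)\ge w+(i-1)s/2.$$
One copy therefore fails with probability at most
$$2\sum_{i\ge1}w^{2i-1}\rho^{w+(i-1)s/2}=\frac{2w\rho^w}{1-w^2\rho^{s/2}}.$$
There are $\ell/w$ copies. ∎

For comparison, fix $\rho\in(0,1)$ and let $\ln\ell\ll w\le\ell$. FRC fails with probability $(1+o(1))\ell\rho^w$, and the matching code with at most $2+o(1)$ times that probability. BCGC has a complete class with probability at most $w(1-\rho)^\ell\to0$. Thus diversity need not cost much reliability.

### C. Partitions that survive $s$ stragglers

The union bound of Proposition III.4(1) needs each worker to lie in a fraction $1/w$ of the partitions. This is no longer available when the parameters must be rounded, so the general case needs a different argument.

**Theorem III.5.** *Fix $j\ge1$, and let $w\to\infty$ with $w\le\ell^j$. Put*
$$\nu=w^{1/j},\qquad u=\lfloor\nu^{1/3}\rfloor,\qquad z=\lfloor\nu/u\rfloor,\qquad a=\lfloor\ell/z\rfloor.$$
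*The layered code with these parameters satisfies $N_s(\mathbf B)\ge((e^{-j}-o(1))w)^\ell$.*

*Proof.* Since $uz\le\nu\le\ell$, the conditions of Definition III.1 hold for large $w$. Set
$$f=\Big\lfloor\frac{z-(j+1)u}{2u}\Big\rfloor,\qquad y=uf.$$
Then $z\sim u^2$, $f\to\infty$, $2uy\sim\nu$, and
$$(j+1)u\le z-2y<(j+3)u.$$
Fix any set of $s$ stragglers. We construct a random partition that avoids them with constant probability, and show that it takes each value with small probability. All estimates are uniform in the set of stragglers.

1) *Heavy cells.* Call a cell *heavy* if more than $w/u$ stragglers hold it. There are fewer than $(j+1)u$ heavy cells. Fix a complete class, with shift $\boldsymbol\sigma$. We can choose $Y\subseteq\mathbb Z_z$ with $|Y|=2y$ so that no worker of this class with base in $\mathbb Z_a\times Y$ holds a heavy cell.

Take the supports of all other workers of the class as blocks of the partition. The cells still uncovered, which we call *free*, are the $X_{t,v}$ with $v\in(\mathbb Z_a\times Y)+\sigma_t$. None is heavy. In each layer they form $a$ *groups* of $2y$ cells, indexed by the first coordinate of $v$.

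2) *A random colouring.* In every group, independently and uniformly, colour $y$ cells red and $y$ cells blue. Let $Z$ be the number of stragglers whose supports consist of red cells. A support made of free cells is red with probability $2^{-j-1}$, so
$$\mathbb EZ\le2^{-j-1}w=(\tfrac12+o(1))(uy)^j.$$
Two distinct cells of one layer are both red with probability at most $1/4$, and the layers are independent. Hence two such supports with no common cell contribute a nonpositive covariance. Each of them shares a cell with at most $(j+1)w/u$ stragglers, so
$$\operatorname{Var}Z\le(j+1)w^2/u=o(w^2).$$
The same estimates hold for blue. By Chebyshev's inequality, with probability $1-o(1)$ each colour has at most $\frac34(uy)^j$ stragglers. We call such a colouring *good*.

3) *Random bijections.* For each colour and each $t\in\{1,\ldots,j\}$, consider the bijections from the cells of that colour in layer $0$ to those in layer $t$ that send exactly $f$ cells from group $\alpha$ to group $\alpha+i$, for all $\alpha\in\mathbb Z_a$ and $i\in[u]$. Such a bijection is specified by splitting the $y$ cells in every source and target group into $u$ labelled parts of size $f$, and then matching corresponding parts. Their number is therefore
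$$M=\Big(\frac{y!}{f!^{\,u}}\Big)^{2a}f!^{\,ua}=\Big(\frac{y!^2}{f!^{\,u}}\Big)^a.$$
Choose these $2j$ bijections independently and uniformly. Each free cell of layer $0$, together with its $j$ images, forms a block. By Proposition III.2 this block is a support, and we obtain a partition of $[n]$.

By symmetry, a given cell is sent to a given cell with probability at most $1/(uy)$. A given red support thus becomes a block with probability at most $(uy)^{-j}$. For a good colouring, with probability at least $1/4$ no red block is the support of a straggler, and the same holds independently for blue. For large $w$, the partition is therefore available to the master with probability at least $1/17$.

4) *Counting.* The experiment has $\binom{2y}{y}^{a(j+1)}M^{2j}$ equally likely outcomes. An outcome is determined by the resulting partition and the colouring of layer $0$. Each partition thus comes from at most $\binom{2y}{y}^a$ outcomes, and
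$$N_s(\mathbf B)\ge\frac1{17}\binom{2y}{y}^{aj}M^{2j}=\frac1{17}\Big(\frac{(2y)!\,y!^2}{f!^{\,2u}}\Big)^{aj}.$$
The bounds $(m/e)^m\le m!\le em(m/e)^m$ give
$$N_s(\mathbf B)\ge\frac1{17}\Big(\frac{2uy}{e}(ef)^{-1/f}\Big)^{2ayj}=\frac1{17}\big((e^{-j}-o(1))w\big)^{2ay}.$$
Finally,
$$0\le\ell-2ay\le z+(j+3)au=O(\ell/u),$$
whereas $\ln w=O(\ln u)$. Replacing the exponent $2ay$ by $\ell$ therefore changes the bound by a factor $e^{o(\ell)}$. ∎

## IV. Limits on Partition Diversity

### A. The exact maximum

We first show that Bregman's bound holds for sets of any common size. For sets of size two this is the Kahn–Lovász bound [5], and for tripartite triples it follows from [6]. The proof adapts Radhakrishnan's random ordering argument [15], with a concavity step to handle arbitrary overlaps.

**Lemma IV.1.** *Let $\mathcal F$ be a family of distinct $w$-subsets of $[n]$ in which each chunk lies in at most $\Delta\ge1$ members. Then $[n]$ has at most $(\Delta!)^{\ell/\Delta}$ partitions into members of $\mathcal F$.*

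*Proof.*

1) *A sampling procedure.* Give the chunks independent uniform times in $[0,1]$. Repeatedly take the earliest uncovered chunk, and choose uniformly a member of $\mathcal F$ that contains it and avoids the members already chosen. Stop if there is none.

Given the times, a partition $\mathcal P$ is produced with probability $\prod_{A\in\mathcal P}1/N_A$. Here $N_A$ is the number of options when the block $A$ is reached, the blocks being taken in the order of their earliest chunks. These probabilities sum to at most $1$, so Jensen's inequality gives
$$\sum_{\mathcal P}\exp\Big(-\sum_{A\in\mathcal P}\mathbb E\ln N_A\Big)\le1.$$
It suffices to prove that $\mathbb E\ln N_A\le\ln(\Delta!)/\Delta$.

2) *Blocked options.* Fix $A\in\mathcal P$, and condition on its earliest chunk $x$ and on the time $t$ of $x$. The other blocks of $\mathcal P$ come after $A$ independently, each with probability $p=(1-t)^w$. This $p$ is uniform on $[0,1]$ and independent of $x$.

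Every member $A'\ne A$ containing $x$ meets another block of $\mathcal P$, since $|A'|=|A|$. Assign $A'$ to one such block. It is an option only if that block comes after $A$. Hence
$$N_A\le1+\sum_B m_B\xi_B,$$
where the $\xi_B$ are independent Bernoulli$(p)$ variables and the $m_B$ are nonnegative integers with sum at most $\Delta-1$.

3) *Concavity.* A concave function $h$ on $[0,m]$ lies above its chord, so $\mathbb Eh(m\xi)\le\mathbb Eh(\mathrm{Bin}(m,p))$ for a Bernoulli$(p)$ variable $\xi$. Applying this to one term at a time gives
$$\mathbb E\ln N_A\le\mathbb E\ln\big(1+\mathrm{Bin}(\Delta-1,p)\big).$$
For uniform $p$, the variable $1+\mathrm{Bin}(\Delta-1,p)$ is uniform on $\{1,\ldots,\Delta\}$, which proves the claim. ∎

It follows that the matching code is optimal for both measures of diversity.

**Theorem IV.2 (Exact maximum).** *We have*
$$P(n,s)\le(w!)^{\ell/w},\qquad Q(n,s)\le\frac{(w!)^{\ell/w}}{w},$$
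*with equality in both when $w^2\mid n$.*

*Proof.*

1) *Bounds for one code.* Let $\Delta\le w$ be the largest number of distinct supports containing a chunk, attained at $x$. Put $G(\Delta)=(\Delta!)^{1/\Delta}$. Lemma IV.1 gives $N(\mathbf B)\le G(\Delta)^\ell$. Some support $A\ni x$ lies in at most $N(\mathbf B)/\Delta$ partitions. Let all holders of $x$ straggle, except one with support $A$. Every remaining partition contains $A$, so $N_s(\mathbf B)\le G(\Delta)^\ell/\Delta$.

2) *Monotonicity.* The AM–GM inequality gives $G(\Delta)\le(\Delta+1)/2$. Together with $(1+1/\Delta)^{\Delta+1}\le4$, this yields
$$\ln\frac{G(\Delta+1)}{G(\Delta)}=\frac{\ln(\Delta+1)-\ln G(\Delta)}{\Delta+1}\ge\frac{\ln2}{\Delta+1}\ge\frac12\ln\frac{\Delta+1}{\Delta}.$$
As $\ell\ge2$, both bounds are nondecreasing in $\Delta$, and we may replace $\Delta$ by $w$.

3) *Equality.* This follows from Proposition III.4(1). ∎

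### B. The probability of a partition

We now bound the probability that independent random sets form a partition. As in [10], [11], we prove an inequality for one point and apply it to the points in turn. Those papers use a single power of the probabilities. We instead attach a fixed factor, close to $e$, to each inclusion of an unlikely point. The number of such inclusions is an integer, and this produces the staircase.

Fix $0<\tau\le1/8$, and put
$$\delta=\tau^2/2,\qquad\theta=1-\delta,\qquad c=e^{1-8\tau}\in[1,e).$$
For $q\in[0,1]$, define
$$\varphi_0(q)=(1-q)^\theta,\qquad
\varphi_1(q)=\begin{cases}q^\theta,&q\ge\tau,\\ c\max\{q,\ \ell^{-\delta}q^\theta\},&q<\tau.\end{cases}$$

**Lemma IV.3 (One point).** *For all $q_1,\ldots,q_\ell\in[0,1]$,*
$$\sum_{i=1}^\ell\varphi_1(q_i)\prod_{i'\ne i}\varphi_0(q_{i'})\le1.$$

*Proof.* For a set $J$ of indices, write
$$Z_0(J)=\prod_{i\in J}\varphi_0(q_i),\qquad Z_1(J)=\sum_{i\in J}\varphi_1(q_i)\prod_{i'\in J\setminus\{i\}}\varphi_0(q_{i'}).$$
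Let $U=\{i\mid q_i\ge\tau\}$, and let $V$ be its complement. The sum to be bounded is $Z_0(U)Z_1(V)+Z_1(U)Z_0(V)$.

1) *Large probabilities.* Take independent events with probabilities $q_i$, $i\in U$. Let $H_0$ and $H_1$ be the probabilities that none of them occurs and that exactly one occurs. We claim that
$$Z_0(U)\le H_0^{1-\tau},\qquad Z_1(U)\le H_1^{1-\tau}.\tag{1}$$
The first bound holds because $Z_0(U)=H_0^\theta$. Put $m=|U|$. Hölder's inequality gives $Z_1(U)\le m^\delta H_1^\theta$, which proves the second bound if $m\le1$ or $H_1=0$.

Otherwise, note that $H_1$ is affine in each $q_i$, so its maximum on $[\tau,1]^m$ is attained at a vertex. Thus
$$H_1\le\max\{(1-\tau)^{m-1},\ m\tau(1-\tau)^{m-1}\}.$$
The first term is at most $e^{-\tau(m-1)}\le m^{-\tau}$. For the second, $\ln m\le m/e$ gives
$$m^\tau\cdot m\tau(1-\tau)^{m-1}\le e^\tau\,m\tau\,e^{-(1-1/e)m\tau}\le\frac{e^\tau}{e-1}<1.$$
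Hence $H_1\le m^{-\tau}$, that is, $m^\delta\le H_1^{-\tau/2}$. It follows that $Z_1(U)\le H_1^{1-\delta-\tau/2}\le H_1^{1-\tau}$.

2) *Small probabilities.* We claim that
$$Z_0(V)^{1/\tau}+Z_1(V)^{1/\tau}\le1.\tag{2}$$
Put $\lambda=\sum_{i\in V}q_i$. Then $Z_0(V)\le e^{-\theta\lambda}$, so $Z_0(V)^{1/\tau}\le e^{-\lambda}$. The weighted AM–GM inequality gives $\ell^{-\delta}q^\theta\le\theta q+\delta/\ell$, and hence $\sum_{i\in V}\varphi_1(q_i)\le c(\lambda+\delta)$. Therefore
$$Z_1(V)\le c(\lambda+\delta)e^{-\theta(\lambda-\tau)}\le\frac{c\,e^{\tau+\delta}}{e\theta}\le e^{-6\tau},$$
where we used $xe^{-\theta x}\le1/(e\theta)$, $1/\theta\le e^{2\delta}$ and $3\delta\le\tau$.

If $\lambda\ge1$, the left side of (2) is at most $e^{-1}+e^{-6}<1$. If $\lambda<1$, Hölder's inequality gives $\sum_{i\in V}\ell^{-\delta}q_i^\theta\le\lambda^\theta$, so
$$Z_1(V)\le c(\lambda+\lambda^\theta)\le2e\sqrt\lambda.$$
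Combining the two bounds on $Z_1(V)$, we obtain
$$Z_1(V)^{1/\tau}=Z_1(V)^{1/\tau-2}Z_1(V)^2\le e^{-6(1-2\tau)}\,4e^2\lambda\le4e^{-5/2}\lambda\le\lambda/2.$$
Since $e^{-\lambda}\le1-\lambda/2$ on $[0,1]$, this proves (2).

3) *Combination.* By (1), Hölder's inequality and (2),
$$Z_0(U)Z_1(V)+Z_1(U)Z_0(V)\le(H_0+H_1)^{1-\tau}\big(Z_1(V)^{1/\tau}+Z_0(V)^{1/\tau}\big)^\tau\le1.\qquad∎$$

The next theorem makes no assumption on the ground set or on the sizes and overlaps of the sets.

**Theorem IV.4.** *Let $j\ge0$ be an integer and $0<\tau\le1/8$. Let $A_1,\ldots,A_\ell$ be independent random subsets of a finite set $\Omega$, with*
$$\Pr(A_i=S)\le\ell^{-j}e^{-2(j+1)/\tau^2}\qquad\text{for all }i\text{ and }S.$$
*Then the probability that every point of $\Omega$ lies in exactly one $A_i$ is at most $e^{-(j+1)(1-8\tau)\ell}$.*

*Proof.* Order the points of $\Omega$. For a set $S$ with $\Pr(A_i=S)>0$, let $q_{i,x}(S)$ be the conditional probability that $x\in A_i$, given that $A_i$ agrees with $S$ on the points before $x$. Define
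$$W_i(S)=\prod_{x\in S}\varphi_1(q_{i,x}(S))\prod_{x\notin S}\varphi_0(q_{i,x}(S)).$$

1) *The total weight is at most one.* We claim that
$$\sum_{(S_1,\ldots,S_\ell)}\ \prod_{i=1}^\ell W_i(S_i)\le1,\tag{3}$$
where the sum runs over the ordered partitions of $\Omega$ that have positive probability, empty parts being allowed.

Build such a partition by assigning the points, in order, to the indices $1,\ldots,\ell$. Weight a partial assignment of positive probability by the product of the factors of the points assigned so far. It determines the $\ell$ conditional probabilities at the next point. By Lemma IV.3, its extensions to that point have total weight at most its own weight. The empty assignment has weight $1$, so (3) follows by induction.

2) *Each weight exceeds the probability.* Fix $i$ and $S$. Write $p_x=q_{i,x}(S)$ for $x\in S$ and $p_x=1-q_{i,x}(S)$ for $x\notin S$, so that $\Pr(A_i=S)=\prod_xp_x$. Call $x$ *rare* if $x\in S$ and $p_x<\tau$. Then
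$$\frac{W_i(S)}{\Pr(A_i=S)}=\prod_{x\text{ rare}}c\max\{1,(\ell p_x)^{-\delta}\}\prod_{x\text{ not rare}}p_x^{-\delta}.$$
Every factor is at least $1$. If at least $j+1$ points are rare, the ratio is at least $c^{j+1}$. If at most $j$ points are rare, it is at least
$$\ell^{-j\delta}\Pr(A_i=S)^{-\delta}\ge e^{2\delta(j+1)/\tau^2}=e^{j+1}\ge c^{j+1}.$$

3) *Conclusion.* By independence, (3) and step 2 bound the probability of a partition by $c^{-(j+1)\ell}$. ∎

Uniform sampling from a family turns this into a counting bound.

**Corollary IV.5.** *Let $\mathcal F$ consist of $n$ distinct subsets of a finite set $\Omega$. Let $j\ge1$ and $\ell\ge1$ be integers with $L=\ln(n/\ell^j)>0$. The number of partitions of $\Omega$ into $\ell$ members of $\mathcal F$ is at most*
$$\left(\frac n\ell\,\exp\Big(-j+\frac{12(j+1)^{3/2}}{\sqrt L}\Big)\right)^{\ell}.$$

*Proof.* For $\ell=1$ the number is at most $1$, and the bound exceeds $1$: its logarithm is $L-j+12(j+1)^{3/2}/\sqrt L$, whose first term is at least $j$ if $L\ge j$ and whose last term exceeds $j$ otherwise.

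For $\ell\ge2$, let $N$ be the number of partitions, and put $\tau=\sqrt{2(j+1)/L}$. Draw $\ell$ independent uniform members of $\mathcal F$. Then
$$\frac{\ell!\,N}{n^\ell}\le e^{-(j+1)(1-8\tau)\ell}.$$
This follows from Theorem IV.4 if $\tau\le1/8$, and is trivial otherwise. Now use $\ell!\ge(\ell/e)^\ell$ and $8\sqrt2<12$. ∎

### C. The staircase law

The upper bound now meets the construction of Section III.

**Theorem IV.6 (Staircase law).** *Fix an integer $j\ge1$, and let $n\to\infty$ with $w\mid n$ and*
$$n^{1-1/j}\ll w\le n^{1-1/(j+1)}.$$
*Then*
$$P(n,s)^{1/\ell}=(e^{-j}+o(1))w,\qquad Q(n,s)^{1/\ell}=(e^{-j}+o(1))w.$$

*Proof.* Since $n=\ell w$, the hypotheses say that $\ell^{j-1}\ll w\le\ell^j$.

1) *Lower bound.* Theorem III.5 gives $Q^{1/\ell}\ge(e^{-j}-o(1))w$, and $Q\le P$.

2) *Upper bound.* A code has at most $n$ distinct supports. Add further subsets of $[n]$, if necessary, to obtain exactly $n$. Corollary IV.5 applies with $L=\ln(w/\ell^{j-1})\to\infty$ and gives $P^{1/\ell}\le(e^{-j}+o(1))w$. ∎

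In particular, the constant $e^{-j}$ in Corollary IV.5 is sharp whenever $\ell^j\ll n\le\ell^{j+1}$.

**Remark IV.7 (Non-divisible case).** Let $n=\ell w+r$ with $0\le r<w$ and $\ell^{j-1}\ll w\le\ell^j$. The same asymptotics hold over all binary codes with $n$ workers and arbitrary loads, provided that we count partitions with at most $\ell+1$ blocks.

For the upper bound, sum Corollary IV.5 over the number of blocks. As $w\to\infty$ and $w^{1/\ell}\to1$, the sum is at most $((e^{-j}+o(1))w)^\ell$. For the lower bound, run the layered code on $\ell w$ workers and leave $r$ workers idle. Spread the $r$ extra chunks evenly over the cells of layer $0$ and the spare blocks. Every chunk is then stored $w$ times, and every load is at most $\lceil n/\ell\rceil$.

## V. Conclusion

At the loads of FRC and BCGC, a binary gradient code can offer exponentially many data partitions, even after the worst $s$ stragglers. We found the exact maximum when $(s+1)^2\mid n$, and showed that for polynomially large $s$ its normalized growth rate is a staircase with values $e^{-j}$. The transition within each step remains open: when $s+1$ exceeds $n^{j/(j+1)}$ by only a constant factor, our bounds place the constant between $e^{-j-1}$ and $e^{-j}$. The results count the reconstructions available to the master. How much this choice reduces the compression error depends on the data and the compressor, and we have not measured it.
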